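\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern}
\usepackage{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\ba}{\mathbf{a}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}

\title{On Interactive Slepian--Wolf Coding of I.I.D.\ Sources\\ Below the Fourth Root}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alice and Bob hold the two halves $X^n$, $Y^n$ of $n$ independent copies of a fixed pair $(X,Y)$ over finite alphabets. Bob has to learn $X^n$ with error probability $\eps$. They share randomness, and bits sent in both directions are counted. The standard protocol, in which Alice sends hash values until Bob tells her to stop, exceeds $nH(X|Y)$ by about $n^{1/4}$ bits on average.

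We prove that the exponent $1/4$ is not optimal. There is an absolute constant $c>0$, which we do not compute, such that $nH(X|Y)+O(n^{1/4-c})+\log_2(1/\eps)$ bits suffice on average for every pair $(X,Y)$. The same exponent holds for compressing $n$ copies of any fixed protocol to their information complexity. With only $4+o(1)$ rounds on average, $nH(X|Y)+o(\sqrt n)+\log_2(1/\eps)$ bits suffice.

For dependent $X,Y$ whose support is a Cartesian product we also prove lower bounds. At error $1/n$, neither transmission bound can be attained if Bob, after an opening message, only says ``stop'' or ``continue''. For such pairs, three messages are necessary and sufficient to succeed with high probability using at most $-\log_2\Pr[X^n|Y^n]+o(\sqrt n)$ bits.
\end{abstract}

\section{Introduction}

Suppose that Alice knows $X$, Bob knows a correlated variable $Y$, and Bob wants to learn $X$. If Alice also knew $Y$, she could send about
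$$h(X|Y)=\log_2\frac{1}{\Pr[X|Y]}$$
bits, that is, $H(X|Y)$ bits on average. By the Slepian--Wolf theorem \cite{sw}, for $n$ independent copies of $(X,Y)$ her ignorance of Bob's input costs only $o(n)$ bits. We study the size of this cost. We call the expected communication minus $nH(X|Y)$ the \emph{redundancy}. The reader should think of a small error probability such as $\eps=1/n$, because with a large $\eps$ the players can save many bits just by giving up now and then.

For one-way codes the redundancy is typically of order $\sqrt{n\log(1/\eps)}$ \cite{he}. Alice does not know $h(X^n|Y^n)$, which fluctuates on the scale $\sqrt n$, so she has to leave a margin. Interaction reduces the margin: Alice sends hash values in portions, and after each portion Bob reports whether he can decode. This idea goes back at least to Feder and Shulman \cite{fs}. For a single pair, Braverman and Rao \cite{br} obtained $H(X|Y)+O(\sqrt{H(X|Y)}+\log(1/\eps))$ bits in this way. Kozachinskiy \cite{koz} brought the square-root term down to $2\sqrt{H(X|Y)}$ and asked how much communication beyond $H(X|Y)$ is really needed.

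The square root comes from a simple balance. If $h(X|Y)$ ranges over an interval of length $W$ and the portions have size $s$, then Alice may overshoot by $s$ bits, while Bob spends $W/s$ bits on his reports. For $n$ independent copies $W\approx\sqrt n$, and the redundancy is roughly $n^{1/4}$. This bound is due to Yang and He \cite{yh}, and we know of no better exponent in the literature. Tyagi, Viswanath and Watanabe \cite{tvw} state the choice $s=\sqrt W$ as a general principle. They prove a converse for the worst-case length of data exchange, which settles the term of order $\sqrt n$ in that problem.

We show that for independent copies this balance can be beaten. There is an absolute constant $c>0$ such that, for every fixed pair $(X,Y)$ over finite alphabets,
$$nH(X|Y)+O\!\left(n^{1/4-c}\right)+\log_2\frac1\eps$$
bits suffice on average, with shared randomness and error at most $\eps$ on every input (Theorem~\ref{thm:main}). The constant $c$ comes from a limit argument and is very small. As in \cite{br,koz}, we ignore running time.

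Brody et al.\ \cite{brody} and Kozachinskiy \cite{koz} also considered protocols with a constant number of rounds on average. For independent copies, the balance above then predicts redundancy of order $\sqrt n$. We show that
$$nH(X|Y)+o(\sqrt n)+\log_2\frac1\eps$$
bits and $4+o(1)$ rounds suffice on average. If the error only has to tend to zero, then three messages suffice, and with high probability their total length is at most $h(X^n|Y^n)+o(\sqrt n)$ (Theorem~\ref{thm:rounds}).

Braverman and Rao \cite{br} simulate $n$ copies of a fixed protocol of information complexity $I$ with $nI+O(\sqrt n+\log(1/\eps))$ bits on average. Tyagi et al.\ \cite{tvvw} refined this simulation by choosing the portions according to the width $W$. We obtain $nI+O(n^{1/4-c}+\log(1/\eps))$ (Theorem~\ref{thm:compression}).

Finally, we prove that no choice of hash functions or portion sizes can give these transmission bounds. Let $X,Y$ be dependent, with a Cartesian product as support, and let the error be at most $1/n$. If Bob, after an opening message, only says ``stop'' or ``continue'', then with $\rho$ rounds on average the redundancy is $\Omega(n^{1/4}+\sqrt n/\rho)$. For the same pairs, the three messages above cannot be reduced to two (Theorem~\ref{thm:lower}).

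All the upper bounds rest on one construction. We find a function $U$ of Alice's input whose code length $h(U|Y^n)$ is, up to a shift and a small relative error, a \emph{scaled-down copy} of $h(X^n|Y^n)$. Since this code length fluctuates little, $U$ is cheap to transmit. Once Bob has $U$, he computes its code length and scales it back up. He then knows rather accurately how many more bits he needs, before he has decoded $X^n$, and he tells Alice. So one transmission problem becomes two problems with much smaller fluctuations, and we apply the same step to both.

The function $U$ is a tree of nested hash functions. Grouping independent copies adds their code lengths, and hashing to $\ell$ bits truncates the code length at $\ell$. Now truncate a standard Gaussian at a high level $t$, which it exceeds with probability $Q$. Its linear part shrinks by the factor $1-Q$, while the noise introduced has variance at most $2Q/t^2$. Over many layers the shrinkage becomes strong and the relative noise stays small.

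Two related ideas should be mentioned. Combining copies of a source and splitting them again by the chain rule is the pattern of polar coding, and Ar\i kan \cite{arikan} showed that the polar transform does not increase the total variance of the code lengths. Our layer-by-layer Gaussian computation resembles the analysis of wide neural networks in \cite{poole}.

\section{Definitions}

From now on $\log$ is to base $2$, and $\|\xi\|_p=(\E|\xi|^p)^{1/p}$. Inputs and coins take finitely many values. We assume $n\ge2$ and $0<\eps\le1/2$. In statements about $n$ copies of a fixed pair or protocol, hidden constants may depend on that pair or protocol, but not on $n$ or $\eps$.

\subsection{Information Theory}

A \emph{source} $(X;Y)$ is a pair of jointly distributed random variables, the first given to Alice and the second to Bob. We write $(X;Y,Z)$ if Bob receives both $Y$ and $Z$. Put $h(x|y)=-\log\Pr[X=x|Y=y]$. The random variable $h(X|Y)$ is the \emph{code length} of the source, and its mean $H(X|Y)$ is the \emph{entropy} of the source.

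Code lengths of independent sources add up. Giving Bob a variable independent of $(X,Y)$ does not change the code length. If $U$ is a function of $(X,Y)$, then
\begin{equation}\label{eq:chain}
h(X|Y)=h(U|Y)+h(X|Y,U).
\end{equation}

\begin{definition}
A \emph{forecast} for $(X;Y)$ is a function $a(Y)$ with nonnegative integer values. Its \emph{error} is $\|h(X|Y)-a(Y)\|_4$. The source has \emph{spread at most $\sigma$} if it has a forecast with error at most $\sigma$.
\end{definition}

A real function of $Y$ becomes a forecast if we take its positive part and round. This increases the error by at most $1$. Bob can send a forecast $a$ by a prefix-free code with at most $2\log(a+1)+1$ bits. If its error is at most $\sigma$, then by concavity the average cost is at most
\begin{equation}\label{eq:elias}
2\log(H(X|Y)+\sigma+1)+1.
\end{equation}

For independent copies $\xi_1,\dots,\xi_m$ of a variable $\xi$ with mean zero, expanding the fourth power gives
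\begin{equation}\label{eq:fourth}
\E\left(\frac{\xi_1+\dots+\xi_m}{\sqrt m}\right)^4\le3(\E\xi^2)^2+\frac{\E\xi^4}{m}.
\end{equation}
In particular, $b$ copies of a fixed source have a constant forecast with error $O(\sqrt b)$.

\subsection{Communication Protocols}

We use the model of \cite{koz}. A protocol is a finite binary tree. The owner of an internal vertex sends a bit that depends on his or her input, the public coins and his or her private coins. At a leaf Bob computes his output. The \emph{length} of a run is the number of bits sent by both players. A \emph{round}, or \emph{message}, is a maximal sequence of consecutive bits from one player. Unless the input is specified, probabilities and expectations are over inputs and coins. All the protocols we construct are public-coin.

The following notion makes protocols easy to compose.

\begin{definition}
An \emph{$(L,\eta)$-protocol} for $(X;Y)$ is a protocol with a ``good'' event $G$ such that $\Pr[G]\ge1-\eta$, Bob outputs $X$ on $G$, and $\E[\text{length}\cdot\mathbf 1_G]\le L$.
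\end{definition}

Suppose that a second protocol is run with fresh coins and uses the output of a first one. Define its good event through its run on the correct data; on impossible data the players act arbitrarily. On the intersection of the two good events, the actual run coincides with the run on the correct data. Hence both $L$ and $\eta$ add up under composition.

\section{Splitting a source}

We start with a form of the standard random binning estimate: hashing truncates the code length.

\begin{lemma}\label{l:hash}
Let $(V;Y)$ be a source and let $\ell(Y)$ be a nonnegative integer. Let $g$ be an independent, uniformly random function from the range of $V$ to bit strings of length $\max\ell$. Let $U$ consist of the first $\ell(Y)$ bits of $g(V)$. Then
$$\big\|h(U|Y,g)-\min\{h(V|Y),\ell(Y)\}\big\|_4$$
is bounded by an absolute constant.
\end{lemma}

\begin{proof}
Denote the minimum by $\mu$. The number $2^{-h(U|Y,g)}$ is the total probability, given $Y$, of the values that have the same hash prefix as $V$. For fixed $V$ and $Y$, its mean over $g$ is at most $2^{-h(V|Y)}+2^{-\ell}\le2^{1-\mu}$. By Markov's inequality, $h(U|Y,g)<\mu-\lambda$ has probability at most $2^{1-\lambda}$.

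In the other direction, $h(U|Y,g)\le h(V|Y)$ always. Given $Y$ and $g$, the variable $U$ has at most $2^\ell$ values, so $h(U|Y,g)>\ell+\lambda$ has probability at most $2^{-\lambda}$. Thus $|h(U|Y,g)-\mu|>\lambda$ has probability at most $3\cdot2^{-\lambda}$ for every $\lambda\ge0$.
\end{proof}

The next lemma describes repeated truncation of a Gaussian.

\begin{lemma}\label{l:gauss}
Let $Z$ be standard Gaussian. For every $\eta\in(0,1)$ there are $t>0$ and an integer $d\ge1$ such that $q=\Pr[Z<t]$ and $v=\Var\min\{Z,t\}$ satisfy
$$v^d\le\eta,\qquad (v/q^2)^d\le1+\eta.$$
\end{lemma}

\begin{proof}
Let $t\ge2$, $Q=1-q$ and $T=\max\{Z-t,0\}$. The Gaussian density $\varphi$ satisfies $\varphi(z+u)\le e^{-tu}\varphi(z)$ for $z\ge t$, $u\ge0$. Hence $\Pr[T>u]\le Qe^{-tu}$ and $\E T^2\le2Q/t^2$. Integration by parts gives $\E ZT=Q$. Since $\min\{Z,t\}=Z-T$,
$$v=1-2Q+\Var T\le1-2Q+2Q/t^2.$$
So $v\le1-Q$. As $q^2\ge1-2Q$ and $q\ge1/2$, we also have $v/q^2\le1+8Q/t^2$. Take $d=\lceil\ln(1/\eta)/Q\rceil$. Then $v^d\le\eta$ and
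$$(v/q^2)^d\le\exp\left(\frac{8(\ln(1/\eta)+1)}{t^2}\right),$$
which is at most $1+\eta$ for large $t$.
\end{proof}

Here is the main lemma. Taking $\Lambda$ copies of a source normally multiplies its spread by about $\sqrt\Lambda$. The lemma splits these copies into two sources whose spreads are smaller than that by any prescribed factor. It is essential that $\Lambda$ does not depend on the source.

\begin{lemma}[Splitting]\label{l:split}
For every $\delta\in(0,1)$ there is an integer $\Lambda=\Lambda(\delta)\ge\delta^{-2}$ with the following property. Let $(X;Y)$ have a forecast $a$ with error at most $\sigma$, where $\sigma\ge1$. Let $(\bX;\bY)$ consist of $\Lambda$ independent copies of this source, and let $\ba$ be the tuple of their forecasts. Then there are a random variable $R$, independent of $(\bX,\bY)$, and a function $U$ of $(\bX,\ba,R)$ such that both sources
$$(U;\bY,R)\qquad\text{and}\qquad(\bX;\bY,R,U)$$
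have spread at most $\delta\sigma\sqrt\Lambda$. The forecast for the first one depends only on $\ba$. Their entropies add up to $\Lambda H(X|Y)$.
\end{lemma}

\begin{proof}
Put $\eta=\delta^2/2$, so that $(3\eta^2)^{1/4}<\delta$, and take $t,d,q,v$ from Lemma~\ref{l:gauss}. We show that $\Lambda=m^{d+1}$ works for all sufficiently large $m$. Write $\sigma_j=\sigma m^{j/2}$.

\medskip\noindent\emph{The construction.}
For $j=0,\dots,d$ we define a quadruple $(X_j,Y_j,A_j,U_j)$. Here $X_j$ consists of $m^j$ copies of $X$. The variable $Y_j$ consists of the corresponding copies of $Y$ and some independent random functions. The tuple $A_j$ lists the $m^j$ forecasts. Finally, $U_j$ is determined by $X_j$, $A_j$ and the random functions. We start from $(X,Y,a(Y),X)$. The normalized fluctuations at level $j$ are
\begin{align*}
S_j&=\frac{h(X_j|Y_j)-\E[h(X_j|Y_j)\mid A_j]}{\sigma_j},\\
F_j&=\frac{h(U_j|Y_j)-\E[h(U_j|Y_j)\mid A_j]}{\sigma_j}.
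\end{align*}

Take $m$ independent copies of the level-$j$ quadruple, with independent random functions, and collect them into $(\bar X_j,\bar Y_j,\bar A_j,\bar U_j)$. Let $\bar S_j$ and $\bar F_j$ be the sums of the copies of $S_j$ and $F_j$, divided by $\sqrt m$. By independence $\E[\bar S_j\mid\bar A_j]=0$, and
\begin{equation}\label{eq:bars}
h(\bar X_j|\bar Y_j)=\alpha_j+\sigma_{j+1}\bar S_j,\qquad
h(\bar U_j|\bar Y_j)=\beta_j+\sigma_{j+1}\bar F_j,
\end{equation}
where $\alpha_j,\beta_j\ge0$ are functions of $\bar A_j$.

If $j<d$, take a new random function $g$ and let $U_{j+1}$ be the first
$$\ell=\big\lceil\beta_j+t\|F_j\|_2\,\sigma_{j+1}\big\rceil$$
bits of $g(\bar U_j)$. Put $X_{j+1}=\bar X_j$, $Y_{j+1}=(\bar Y_j,g)$ and $A_{j+1}=\bar A_j$. Let
$$W_j=\min\{\bar F_j,\ t\|F_j\|_2\}.$$
By Lemma~\ref{l:hash}, $h(U_{j+1}|Y_{j+1})$ differs from $\beta_j+\sigma_{j+1}W_j$ by $O(1)$ in the norm $\|\cdot\|_4$. Since $\sigma_{j+1}\ge\sqrt m$, we get
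\begin{equation}\label{eq:step}
S_{j+1}=\bar S_j,\qquad F_{j+1}=W_j-\E[W_j\mid\bar A_j]+e_j,\qquad\|e_j\|_4=O(m^{-1/2}),
\end{equation}
with an absolute constant.

At the last level we do not hash. We put $\bX=\bar X_d$ and $U=\bar U_d$, and let $R$ be the list of all the random functions, so that $(\bY,R)=\bar Y_d$. The statement about entropies follows from \eqref{eq:chain}.

\medskip\noindent\emph{The forecasts.}
For the first source we use $\beta_d$. For the second we use
$$\alpha_d+q^{-d}\big(h(U|\bY,R)-\beta_d\big)-h(U|\bY,R),$$
which is a function of $(\bY,R,U)$. By \eqref{eq:chain} and \eqref{eq:bars}, their errors before rounding are
\begin{equation}\label{eq:errors}
\sigma\sqrt\Lambda\,\|\bar F_d\|_4\qquad\text{and}\qquad\sigma\sqrt\Lambda\,\|\bar S_d-q^{-d}\bar F_d\|_4.
\end{equation}

\medskip\noindent\emph{Fourth moments.}
The variable $S_0=F_0$ is obtained from $(h(X|Y)-a(Y))/\sigma$ by subtracting its conditional mean given $a(Y)$. Therefore $\|S_0\|_2\le1$ and $\|S_0\|_4\le2$. Also $|W_j|\le|\bar F_j|$. By \eqref{eq:fourth}, \eqref{eq:step} and induction, the fourth moments of all the variables $S_j,F_j,\bar S_j,\bar F_j,W_j$ are bounded by a constant that depends only on $d$.

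\medskip\noindent\emph{Second moments.}
We claim that, as $m\to\infty$,
\begin{equation}\label{eq:claim}
\E F_d^2\le\eta+o(1),\qquad\E(S_d-q^{-d}F_d)^2\le\eta+o(1),
\end{equation}
uniformly in the source, $a$ and $\sigma$. Otherwise one of these bounds fails by a fixed amount along a sequence of examples with $m\to\infty$. Pass to a subsequence along which the limits
$$s=\lim\E S_0^2\le1,\qquad\phi_j=\lim\E F_j^2,\qquad\psi_j=\lim\E S_jF_j$$
exist for all $j\le d$. Note that $\E S_j^2=\E S_0^2$ and $\phi_0=\psi_0=s$.

Since fourth moments are bounded, the central limit theorem for triangular arrays applies. The pair $(\bar S_j,\bar F_j)$ converges in distribution to a centered Gaussian pair $(S,F)$, possibly degenerate, with variances $s,\phi_j$ and covariance $\psi_j$. So $(\bar S_j,W_j)$ converges in distribution to $(S,W)$, where $W=\min\{F,t\sqrt{\phi_j}\}$. By uniform integrability, its moments of order one and two converge too. For the limit we have
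$$\Var W=v\phi_j,\qquad\E SW=q\psi_j.$$
Indeed, if $\phi_j=0$, then all these quantities vanish. Otherwise $S$ is $(\psi_j/\phi_j)F$ plus a centered variable independent of $F$, and $\E[Z\min\{Z,t\}]=q$ for a standard Gaussian $Z$.

The variable $W_j-\E[W_j\mid\bar A_j]$ has second moment at most $\Var W_j$. Its product with $\bar S_j$ has mean $\E\bar S_jW_j$, because $\E[\bar S_j\mid\bar A_j]=0$. Hence \eqref{eq:step} gives
$$\phi_{j+1}\le v\phi_j,\qquad\psi_{j+1}=q\psi_j.$$
Therefore $\phi_d\le v^ds\le\eta$ and $\psi_d=q^ds$, and
$$\lim\E(S_d-q^{-d}F_d)^2=s-2s+q^{-2d}\phi_d\le s\big((v/q^2)^d-1\big)\le\eta.$$
This contradiction proves \eqref{eq:claim}.

By \eqref{eq:fourth} and \eqref{eq:claim}, both norms in \eqref{eq:errors} are at most $(3\eta^2)^{1/4}+o(1)$, again uniformly. Rounding the forecasts adds at most $1=o(\sigma\sqrt\Lambda)$. So for large $m$ both errors are at most $\delta\sigma\sqrt\Lambda$.
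\end{proof}

\section{Slepian--Wolf theorem below the fourth root}

At the bottom of the recursion we use the known protocol. The next lemma is Lemma~3.1 of \cite{koz} with arbitrary portion sizes.

\begin{lemma}\label{l:stages}
Let $k$ be a positive integer, and let $\tau_1<\tau_2<\dots$ be an unbounded sequence known to both players. Every source has a protocol with the following properties. Let $(x,y)$ be in the support, and let $i$ be the first index with $\tau_i\ge h(x|y)$. Then on this input:
\begin{itemize}
\item there are at most $2i$ rounds, Alice sends at most $\tau_i+k+1$ bits, and Bob sends at most $i$ bits;
\item Bob outputs $x$ with probability at least $1-2^{-k}$.
\end{itemize}
\end{lemma}

\begin{proof}
The public coins assign an independent random string to every possible input of Alice. On Stage $j$ she extends the transmitted prefix of her string to $\max\{0,\lceil\tau_j\rceil\}+k$ bits. If some $x'$ with $h(x'|y)\le\tau_j$ matches this prefix, Bob outputs one such $x'$ and sends $1$, which ends the protocol. Otherwise he sends $0$.

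The protocol ends by Stage $i$. A wrong $x'$ can be accepted only if it matches at least $h(x'|y)+k$ initial bits. This has probability at most $2^{-k}\Pr[X=x'|Y=y]$, and we sum over $x'$.
\end{proof}

\begin{lemma}\label{l:base}
Let a source have entropy $H$ and spread at most $\sigma$, where $\sigma\ge1$. For every positive integer $k$ it has an $(L,2^{-k})$-protocol with
$$L=H+k+O\big(\sqrt\sigma+\log(H+\sigma+1)\big),$$
where the hidden constant is absolute.
\end{lemma}

\begin{proof}
Bob sends his forecast $a$ at the cost \eqref{eq:elias}. Put $s=\lceil\sqrt\sigma\,\rceil$ and apply Lemma~\ref{l:stages} with
$$\tau_i=a-s^3/i\quad(i\le s),\qquad\tau_i=a+(i-2s)s\quad(i>s).$$
Let $\xi=h(X|Y)-a$, and let $i$ be the first index with $\tau_i\ge h(X|Y)$. Then $i\le2s+|\xi|/s+1$. We bound the overshoot $\tau_i-h(X|Y)$ in three cases.
\begin{itemize}
\item If $i=1$, then $|\xi|\ge s^3$, and the overshoot is at most $|\xi|\le\xi^2/s^3$.
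\item If $2\le i\le s$, then $|\xi|\ge s^3/i$, and it is at most $s^3/(i(i-1))\le2\xi^2/s^3$.
\item If $i>s$, it is at most $s$.
\end{itemize}
As $\E\xi^2\le s^4$, both $i$ and the overshoot have mean $O(s)$.
\end{proof}

Thus dividing the spread by $16$ divides the main part of the overhead by $4$. Splitting doubles the number of sources, so each splitting saves a factor of $2$.

\begin{proposition}\label{p:rec}
Let $\Lambda=\Lambda(1/16)$. There is an absolute constant $C$ with the following property. Let a source have entropy $H$ and spread at most $\sigma$, where $\sigma\ge1$. Let $N=\Lambda^j$ for an integer $j\ge0$, let $B\ge\max\{2,N(H+\sigma)\}$, and let $k$ be a positive integer. Then $N$ independent copies of the source have an $(L,2^{j-k})$-protocol with
$$L=NH+C\,2^{-j}(N\sigma^2)^{1/4}+CN(k+\log B).$$
\end{proposition}

\begin{proof}
Choose $C\ge10$ so that the case $j=0$ follows from Lemma~\ref{l:base}, and use induction on $j$. For $j\ge1$ the players act as follows.
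\begin{enumerate}
\item Bob sends all $N$ forecasts. By \eqref{eq:elias} this costs at most $5N\log B$ bits on average.
\item They divide the copies into $N'=N/\Lambda$ groups of size $\Lambda$. For each group they take an independent copy of $R$ from the public coins, and Alice computes $U$ as in Lemma~\ref{l:split}.
\item They run the inductive protocol for the $N'$ copies of $(U;\bY,R)$.
\item They run the inductive protocol for the $N'$ copies of $(\bX;\bY,R,U)$.
\end{enumerate}

The two new sources have spread at most $\sigma'=\sigma\sqrt\Lambda/16$, and $\sigma'\ge1$ because $\Lambda\ge256$. Their entropies satisfy $H_1+H_2=\Lambda H$. So $N'(H_i+\sigma')\le B$, and the induction hypothesis applies with the same $B$ and $k$. We have $(N'\sigma'^2)^{1/4}=(N\sigma^2)^{1/4}/4$. The failure probabilities add up to $2^{j-k}$, and the lengths add up to at most
$$5N\log B+NH+2\cdot C\,2^{-(j-1)}\frac{(N\sigma^2)^{1/4}}{4}+\frac{2CN}{\Lambda}(k+\log B)\le L.\qedhere$$
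\end{proof}

A final check turns a small average error into a small error on every input.

\begin{lemma}\label{l:check}
Suppose that Alice's input can be written with $O(n)$ bits, and that the source has an $(L,n^{-3})$-protocol with $L=O(n)$. Then it has a protocol with error at most $\eps$ on every input pair, expected length at most $L+\log(1/\eps)+O(1)$, and worst-case length $O(n^2+\log(1/\eps))$.
\end{lemma}

\begin{proof}
Alice first sends $\lceil\log(1/\eps)\rceil$ bits of an independent random hash of her input. The players run the given protocol, interrupting it after $n^2$ bits. Then Bob reports in one bit whether it has ended with an output that matches the hash. If not, Alice sends her input in full.

A wrong output passes the check with probability at most $\eps$. The interrupted run has expected length at most $L+n^2\cdot n^{-3}$. By Markov's inequality, Alice sends her input in full with probability at most $n^{-3}+L/n^2=O(1/n)$.
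\end{proof}

\begin{thm}\label{thm:main}
There is an absolute constant $c>0$ such that the following holds. Let $(X,Y)$ be a fixed pair of random variables with finite ranges. For all $n$ and $\eps$ there is a public-coin protocol for $n$ independent copies $(X^n;Y^n)$ such that:
\begin{itemize}
\item on every input pair, Bob outputs Alice's input with probability at least $1-\eps$;
\item the expected length is at most
$$nH(X|Y)+O\!\left(n^{1/4-c}\right)+\log\frac1\eps.$$
\end{itemize}
\end{thm}

\begin{proof}
Let $\Lambda=\Lambda(1/16)$ and $c=1/(8\log\Lambda)\le1/64$. Let $N=\Lambda^j$ be the largest power of $\Lambda$ not exceeding $n^{1/8}$. Then $2^{-j}\le2n^{-c}$.

Form $N$ blocks of $b=\lfloor n/N\rfloor$ coordinates. Fewer than $N$ coordinates remain, and Alice sends those in full. One block is a source with entropy $bH(X|Y)$ and spread at most $\sigma=O(\sqrt b)$. Apply Proposition~\ref{p:rec} with $B=O(n)$ and $k=\lceil4\log n\rceil$. As $N\sigma^2=O(n)$, we get an $(L,n^{-3})$-protocol with
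$$L\le nH(X|Y)+O\!\left(n^{1/4-c}+n^{1/8}\log n\right)=nH(X|Y)+O\!\left(n^{1/4-c}\right).$$
It remains to apply Lemma~\ref{l:check}.
\end{proof}

\section{Slepian--Wolf theorem with a constant number of rounds}

A single splitting already removes the term of order $\sqrt n$.

\begin{thm}\label{thm:rounds}
Let $(X,Y)$ be a fixed pair of random variables with finite ranges. Then $(X^n;Y^n)$ has the following public-coin protocols. The $o(\cdot)$ terms refer to $n\to\infty$ and do not depend on $\eps$.
\begin{itemize}
\item[(a)] A protocol with error at most $\eps$ on every input pair, at most $4+o(1)$ rounds on average, and expected length at most
$$nH(X|Y)+o(\sqrt n)+\log\frac1\eps.$$
\item[(b)] A protocol with three rounds in which, with probability $1-o(1)$, Bob outputs $X^n$ and the length is at most $h(X^n|Y^n)+o(\sqrt n)$.
\end{itemize}
\end{thm}

\begin{proof}
Fix $\delta\in(0,1)$, let $\Lambda=\Lambda(\delta)$, and let $n\ge\Lambda$. Hidden constants in this proof do not depend on $\delta$. Form $\Lambda$ blocks of $\lfloor n/\Lambda\rfloor$ coordinates. Alice includes the remaining coordinates in her first message, at the cost $O(\Lambda)$.

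Each block has a constant forecast with error $O(\sqrt{n/\Lambda})$. Apply Lemma~\ref{l:split} to the blocks. Since $\ba$ is constant, Alice can compute $U$ without hearing from Bob, and the forecast $a_1$ for $U$ is a constant. Let $a_2$ be the second forecast, and put
$$\xi_1=h(U|\bY,R)-a_1,\qquad\xi_2=h(\bX|\bY,R,U)-a_2.$$
Both $\E|\xi_1|$ and $\E|\xi_2|$ are $O(\delta\sqrt n)$. Let $\theta=\sqrt{\delta n}$ and $k=\lceil3\log n\rceil+1$.

(a) The players transmit $U$ by Lemma~\ref{l:stages} with $\tau_i=a_1+i\theta$. Bob appends $a_2$ to his last bit, which costs $O(\log n)$ on average. Then they transmit $\bX$ by the same lemma with $\tau_i=a_2+i\theta$.

On correct data, transmission number $r$ has at most $1+|\xi_r|/\theta$ stages and overshoot at most $\theta+|\xi_r|$. So we have an $(L,n^{-3})$-protocol with
$$L\le nH(X|Y)+O(\sqrt{\delta n}+\log n+\Lambda).$$
Its good event contributes at most $4+O(\sqrt\delta)$ to the expected number of rounds.

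Now apply Lemma~\ref{l:check}. The hash joins Alice's first message, and Bob's report joins his last one. An interruption or a failed check has probability $O(1/n)$ and adds at most two rounds. Outside the good event there are $O(n^2)$ rounds. Hence the expected number of rounds is at most $4+O(\sqrt\delta+1/n)$.

(b) Keep only the first stage of each transmission, and omit Bob's stop bits. Thus Alice sends a hash of $U$, Bob sends $a_2$, and Alice sends a hash of $\bX$. By Markov's inequality, with probability $1-O(\sqrt\delta+1/n)$ we have $|\xi_1|,|\xi_2|\le\theta$ and $a_2\le n^2$, and no wrong candidate matches. Then Bob is right, and by \eqref{eq:chain} the length is at most
$$h(X^n|Y^n)+4\theta+O(\log n+\Lambda).$$

In both parts, let $\delta$ tend to zero so slowly that $\Lambda(\delta)\le\log n$ for large $n$.
\end{proof}

\section{Compression of protocols}

Let $\pi$ be a protocol with inputs $(X,Y)$, public coins $R$ and transcript $\Pi$. It may also use private coins. Its information complexity is
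$$IC(\pi)=I(X:\Pi|Y,R)+I(Y:\Pi|X,R).$$
We call $(R,\Pi)$ the \emph{record} of a run.

To simulate a message, we first replace private coins by public ones, as Kozachinskiy \cite{koz} does using a theorem of Braverman and Garg \cite{bg}. We need to control the spread of the resulting source as well as its entropy.

\begin{lemma}\label{l:coins}
Let a message be generated from $X$ with transition probabilities $P(\mu|x)$, the least positive of which is $p$. Put $P(\mu|y)=\E[P(\mu|X)\mid Y=y]$. There is a random function $f$, independent of $(X,Y)$, such that $f(x)$ has distribution $P(\cdot|x)$ for every $x$, and $M=f(X)$ satisfies
$$\left\|h(M|Y,f)-\log\frac{P(M|X)}{P(M|Y)}\right\|_4\le\log\left(2+\ln\frac1p\right)+O(1),$$
with an absolute constant.
\end{lemma}

The proof is in Appendix~\ref{a:coins}.

\begin{thm}\label{thm:compression}
Fix a protocol $\pi$ and a distribution of its inputs $(X,Y)$. For all $n$ and $\eps$ there is a public-coin protocol on $(X^n,Y^n)$ of expected length at most
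$$n\cdot IC(\pi)+O\!\left(n^{1/4-c}+\log\frac1\eps\right),$$
with $c$ as in Theorem~\ref{thm:main}, in which each player outputs a list of $n$ records. For every input pair in the support, the pair of lists is within statistical distance $\eps$ of two identical lists obtained by running $\pi$ independently on the $n$ coordinates.
\end{thm}

\begin{proof}
First consider one message $M$ from Alice, and let $I=I(X:M|Y)$. Form $N$ blocks of $b$ coordinates as in the proof of Theorem~\ref{thm:main}. Apply Lemma~\ref{l:coins} to each block, with independent public functions $f$.

The least positive transition probability of a block is $p^b$, so the bound in that lemma is $O(\log n)$. The logarithm of the ratio in the lemma is a sum of $b$ independent bounded variables with mean $I$. Hence the source $(M^b;Y^b,f)$ has entropy at most $bI+O(\log n)$ and spread $O(\sqrt b)$. Alice samples the remaining messages directly and sends them in full.

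Let $\eps'\le1/2$. As before, Proposition~\ref{p:rec} and Lemma~\ref{l:check} deliver $M^n$ to Bob with error at most $\eps'$ on every input. The expected length is at most $nI+O(n^{1/4-c})+\log(1/\eps')$, and the worst-case length is $O(n^2+\log(1/\eps'))$.

For a general $\pi$, insert constant bits so that the players alternate and always send $D$ bits in total. This does not change $IC(\pi)$. Regard $R$ and the earlier bits as part of both inputs. By the rectangle property of protocols, the next bit is then independent of the listener's input given the speaker's input. So it is a message of the kind just considered. By the chain rule, the quantities $I$ of the $D$ bits add up to $IC(\pi)$.

We simulate these bits one after another, in all $n$ coordinates at once, with $\eps'=\eps/(Dn^2)$. The run coincides with an exact simulation until the first transmission error. Such an error has probability at most $\eps/n^2$ on every input in the support. By the worst-case bound, the steps after an error add $O(1)$ to the expected length.
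\end{proof}

\section{Lower bounds for stop feedback and for two rounds}

Call the bits that Bob sends before Alice's first bit his \emph{opening}; it may be empty. A protocol has \emph{stop feedback} if, after the opening, every bit $1$ from Bob ends the protocol. Alice's messages may be arbitrary. The transmission protocols of \cite{koz} have this form, and so do those of Lemmas~\ref{l:stages} and~\ref{l:base}.

\begin{thm}\label{thm:lower}
Let $X,Y$ be dependent random variables whose joint support is a Cartesian product of finite sets. For all sufficiently large $n$, protocols for $(X^n;Y^n)$, with any coins, obey the following bounds.
\begin{itemize}
\item[(a)] A protocol with stop feedback, error at most $1/n$ and at most $\rho$ rounds on average, where $\rho\ge1$, has expected length at least
$$nH(X|Y)+\Omega\!\left(n^{1/4}+\frac{\sqrt n}{\rho}\right).$$
\item[(b)] Suppose that a protocol has at most two rounds and that, with probability at least $1/2$, Bob outputs $X^n$ and the length is at most $h(X^n|Y^n)+w$. Then $w=\Omega(\sqrt n)$.
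\end{itemize}
\end{thm}

By (a) and Lemma~\ref{l:base}, the optimal redundancy of stop feedback for these sources at error $1/n$ is $\Theta(n^{1/4})$. So Theorem~\ref{thm:main} separates general protocols from stop feedback by a power of $n$. Part (b) shows that the number of rounds in Theorem~\ref{thm:rounds}(b) is optimal for these sources.

Write $K=h(X^n|Y^n)$. The proof uses the fact that a short opening does not let Alice locate $K$. This is a variant of the one-way lower bound for the Gap-Hamming problem \cite{woodruff}; we prove it in Appendix~\ref{a:anti}.

\begin{lemma}\label{l:anti}
For $X,Y$ as in Theorem~\ref{thm:lower} there is $\gamma>0$ with the following property. Let $M$ be a function of $Y^n$ with at most $2^{\gamma n}$ values. Let $\mathcal T(X^n,M)$ be a union of at most $r$ intervals of length at most $w$, where $r,w\ge1$. Then
$$\Pr[K\in\mathcal T(X^n,M)]=O\!\left(\sqrt{rw}\cdot n^{-1/4}\right).$$
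\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $L_A$ and $L_B$ be the numbers of bits sent by Alice and by Bob. Fix Bob's input and all coins. Alice's possible bit strings then form a prefix-free set, and distinct correctly decoded inputs have distinct strings. An input with $L_A<K-\lambda$ has conditional probability less than $2^{-L_A-\lambda}$. So Kraft's inequality gives
\begin{equation}\label{eq:kraft}
\Pr[\text{Bob is right and }L_A<K-\lambda]\le2^{-\lambda}.
\end{equation}

(a) Let the expected length be $nH(X|Y)+\Delta$. We have $K=O(n)$ always, and the error is at most $1/n$. Together with \eqref{eq:kraft} this gives $\E\max\{K-L_A,0\}=O(1)$. Hence
$$\E\big(|L_A-K|+L_B\big)\le w$$
for some $w\ge1$ with $w=\Delta+O(1)$. If $4w+1>\gamma n$, we are done. Otherwise consider the event that $|L_A-K|+L_B\le4w$ and there are at most $4\rho$ rounds. By Markov's inequality it has probability at least $1/2$.

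Fix all coins. Let $M$ be the opening if it has at most $4w$ bits, and a special symbol otherwise. It takes at most $2^{4w+1}\le2^{\gamma n}$ values. Alice's input and the opening determine the path on which Bob sends only zeros afterwards. The actual run follows this path until the path ends or Bob sends $1$. So on our event $L_A$ is one of at most $4\rho+1$ numbers determined by $(X^n,M)$, and $K$ is within $4w$ of one of them.

Apply Lemma~\ref{l:anti} and average over the coins. We obtain $\rho w=\Omega(\sqrt n)$. The expected number of rounds is also at most $2\E L_B+1\le3w$. The same argument with $3w$ in place of $\rho$ gives $w=\Omega(n^{1/4})$. These two bounds prove (a).

(b) If Alice speaks first, Bob's message does not affect his output and can be deleted. So we may assume that the protocol consists of an opening and one message from Alice. By \eqref{eq:kraft} with $\lambda=2$, with probability at least $1/4$ we have
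$$K-2\le L_A\le K+w,\qquad L_B\le w+2.$$
We may assume that $w\ge0$ and $w+3\le\gamma n$. For fixed coins, $L_A$ is determined by $X^n$ and the opening. Replace openings longer than $w+2$ by a special symbol, and apply Lemma~\ref{l:anti} with one interval of length $w+2$. It gives $w+2=\Omega(\sqrt n)$.
\end{proof}

\appendix

\section{The proof of Lemma~\ref{l:coins}}\label{a:coins}

We use the exponential representation of Li and El~Gamal \cite{leg}. Give every possible message $\mu$ an independent exponential variable $E_\mu$ with mean $1$. Let $f(x)$ be the message that minimizes $E_\mu/P(\mu|x)$. Then $f(x)$ has distribution $P(\cdot|x)$, and the minimum $T=E_M/P(M|X)$ is exponential with mean $1$. The function $f$ has finitely many possible values. The conditional distribution of $M$ given $Y$ and all the $E_\mu$ depends on the latter only through $f$; denote it by $P(\cdot|Y,f)$. Put
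$$h=h(M|Y,f),\qquad\iota=\log\frac{P(M|X)}{P(M|Y)}.$$

\emph{The lower tail.} Given $Y$, the variables $P(\mu|Y,f)$ and $P(\mu|X)$ are independent, and both have mean $P(\mu|Y)$. Summing over $\mu$ with $P(\mu|Y)>0$, we get
$$\E\,2^{\iota-h}\le\E\sum_\mu\frac{P(\mu|Y,f)P(\mu|X)}{P(\mu|Y)}=1.$$
So $\Pr[h<\iota-\lambda]\le2^{-\lambda}$.

\emph{The upper tail.} Let $z=\E[1/\max\{E_\mu,p\}]$. Splitting the integral at $p$ and at $1$ shows that $z\le2+\ln(1/p)$. The weights
$$\omega(\mu)=\frac{P(\mu|Y)}{z\max\{E_\mu,p\}}$$
have expected sum $1$. Hence $P(M|Y,f)<2^{-\lambda}\omega(M)$ has probability at most $2^{-\lambda}$. Moreover, $\max\{E_M,p\}\le\max\{T,1\}\,P(M|X)$. So with probability at least $1-2^{-\lambda}$,
$$h\le\iota+\log z+\log\max\{T,1\}+\lambda.$$
As $\|\log\max\{T,1\}\|_4=O(1)$, the two tail bounds give the lemma.

\section{The proof of Lemma~\ref{l:anti}}\label{a:anti}

Since $X$ and $Y$ are dependent and the support is a product, $h(x|y)$ is not a sum of a function of $x$ and a function of $y$. So there are values $x_{\pm1}$, $y_{\pm1}$ such that
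$$h(x_u|y_z)=\kappa_0+\kappa_1u+\kappa_2z+\kappa uz\qquad(u,z=\pm1)$$
with $\kappa\ne0$. For some $p>0$ we can generate $(X,Y)$ as follows. With probability $p$ the pair is \emph{marked} and is uniform on these four points. Otherwise it is drawn from a suitable other distribution. Put $\gamma=p/32$.

Fix the set of marked coordinates and the values of all the other coordinates. Except with probability $e^{-\Omega(n)}$, the number $m$ of marked coordinates is at least $pn/2$, and we assume this. The marked inputs are described by independent uniform vectors $u,z\in\{-1,1\}^m$.

Partition the vectors $z$ into classes according to the value of $(M,\sum_iz_i)$. There are at most $(n+1)2^{\gamma n}$ classes. Let $z'$ be a fresh uniform element of the class of $z$. By Hoeffding's inequality, a Hamming ball of radius $m/4$ has at most $2^me^{-m/8}$ points. So each class contributes at most $e^{-m/8}$ to the probability that $z$ and $z'$ are within distance $m/4$. This probability is therefore at most
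$$(n+1)2^{\gamma n}e^{-pn/16}=e^{-\Omega(n)}.$$
If $z$ and $z'$ are farther apart, then $\langle u,z-z'\rangle/2$ is a sum of at least $m/4$ independent signs. It vanishes with probability $O(n^{-1/2})$.

Let $\chi$ be the collision probability of $\langle u,z\rangle$ given $u$ and the class of $z$. We have shown that $\E\chi=O(n^{-1/2})$. Given $u$ and the class, the set $\mathcal T(X^n,M)$ is fixed, and $K$ equals a constant plus $\kappa\langle u,z\rangle$. So the event $K\in\mathcal T$ confines $\langle u,z\rangle$ to $O(rw)$ integers. By the Cauchy--Schwarz inequality its conditional probability is $O(\sqrt{rw\chi})$. Jensen's inequality finishes the proof.

\section{What remains open}

We have not determined the optimal redundancy. The number $\Lambda$ in Lemma~\ref{l:split} is very large, so our exponent is only slightly below $1/4$. The lower bounds of Theorem~\ref{thm:lower} concern restricted protocols only. The simplest open case is a uniform bit $X$ and its noisy copy $Y$, with error $1/n$. We do not know whether unrestricted protocols need redundancy $n^{\Omega(1)}$ for this pair.

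\end{document}
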